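# Informative Batch Selection for Linear Classifiers with Log-Concave Posteriors via a Cold Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-mode active learners commonly score a batch against $N$ hypotheses sampled from the posterior. The usual scores cannot register more than $\ln N$ nats, so a batch of $k$ labels appears to need exponentially many samples. We show that this barrier disappears for linear classifiers with a log-concave posterior and a known log-concave likelihood, which covers noiseless, logistic and probit labels. Replace the posterior by a Gaussian with the same mean and a logarithmically shrunken covariance. On every batch, the excess log-loss of this Gaussian matches the true information gain up to a factor $O(\log^3(k/\varepsilon))$ and an additive $\varepsilon$. A greedy algorithm therefore approximates the most informative batch to the same accuracy, under any matroid constraint, from $\tilde O(k^2/\varepsilon)$ independent posterior samples in any dimension. We also prove that $k$ balanced, pairwise uncorrelated noiseless labels carry $\Omega(k)$ nats. Without log-concavity, these conclusions fail.

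## 1 Introduction

Expert annotation is expensive, and in fields such as histopathology it is requested in batches. A good batch contains images whose labels are uncertain and do not repeat one another. Zhu et al. [20], building on Chen and Krause [4], draw a committee of linear separators from the version space by hit-and-run. They then greedily choose images that eliminate committee members, taking at most one image from each cluster. The stated purpose of this diversity constraint is to maximize information gain.

Two gaps separate this design from its purpose when batches are large. 1) A committee of size $N$ exhibits at most $N$ label patterns. Once a batch separates its members, a new image and a duplicate receive the same score. Distribution-free estimators face a similar $\ln N$ ceiling [17]. 2) Diversity is checked on pairs of images, whereas information belongs to the whole batch. In general, $k$ pairwise independent labels may carry only about $\ln k$ nats.

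In this paper we close both gaps for linear classifiers, using only log-concavity of the posterior and the likelihood. Our main result is that a "cold" Gaussian, built from the first two moments of the posterior, predicts the labels of every batch almost as well as the posterior itself (Theorem 1). It requires no margin, no label balance and no distributional assumption on the images. It yields a polylogarithmic approximation to the most informative batch, up to a small additive error, from a committee of size roughly $k^2$ (Theorem 2). We also show that pairwise decorrelation of balanced noiseless labels certifies a linear amount of information (Theorem 3).

**Related Work in Active Learning.** The information in a single halfspace query is a classical subject [9,8]. For batches, information gain is submodular [14], so greedy selection with exact scores is a $1/2$-approximation under a matroid [6]. These scores can be estimated if one may resample the posterior after conditioning on simulated labels, and sampled labels are used for batch selection in [11]. We study the setting of [20] and BatchBALD [13], where only draws from the current posterior are available. We know of no earlier polylogarithmic guarantee in that setting.

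Our surrogate is an instance of the variational marginal bound [2,7], and bounding log-loss through a Gaussian comparison measure follows Kakade and Ng [12]. The new point is that one particular Gaussian makes this bound multiplicatively tight. Upper bounds on information under log-concave priors appear in [1]. Bobkov and Madiman [3] relate the slicing problem to Gaussian approximation of entropy, with additive error proportional to the dimension. That error is $O(k)$ here, which is as large as the most that $k$ labels can carry. Our geometric inputs are results of Guan [10], Klartag and Lehec [21,22], and Eldan and Lehec [5].

## 2 Approach

### 2.1 Problem Definition

Let $\mathcal U$ be a pool of $n\ge2$ images with feature vectors in $\mathbb R^d$. Different images may have equal features. The unknown classifier $W\in\mathbb R^d$ has a log-concave posterior $\mu$, possibly supported on an affine subspace, with mean $m$ and covariance $\Sigma$.

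Given $W$, the labels $Y_x\in\{1,-1\}$ are independent with law $p(\cdot\mid x^\top W)$. We assume that $p$ is known and that $t\mapsto p(y\mid t)$ is log-concave for both values of $y$. Examples are the logistic and probit models and the noiseless rule $Y_x=\operatorname{sgn}(x^\top W)$. In each of them a log-concave prior gives a log-concave posterior. In particular, the uniform distribution on the version space inside the unit ball is log-concave.

The information gain of a batch $B$, in nats, is
$$I(B)=I(W;Y_B).$$
For noiseless labels, this is the expected logarithm of the factor by which the version space shrinks. The function $I$ is normalized, monotone and submodular [14]. Given disjoint clusters $\mathcal P_1,\mathcal P_2,\dots$ that cover the pool, we seek
$$\mathrm{OPT}=\max\{I(B): |B|=k,\ |B\cap\mathcal P_j|\le1\text{ for all }j\}.\tag{1}$$
More generally, the feasible batches may be the bases of any matroid of rank $k\ge1$. The learner sees $\mu$ only through independent draws. Throughout, $C$ and $c$ are positive universal constants whose values may change between occurrences.

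### 2.2 A Cold Gaussian Surrogate

Fix a tolerance $\eta\in(0,1/4]$. Put $\Lambda=C_1\ln(2/\eta)$, where $C_1$ is a universal constant specified in the proof. From estimates $\hat m,\hat\Sigma$ of the two moments, define
$$\gamma=\mathcal N(\hat m,\hat\Sigma/\Lambda),\qquad q(y_B)=\int\prod_{x\in B}p(y_x\mid x^\top w)\,\gamma(dw).$$
The surrogate is the excess log-loss of $q$ on labels generated by $W\sim\mu$:
$$R(B)=\mathbb E\ln\frac{\prod_{x\in B}p(Y_x\mid x^\top W)}{q(Y_B)}.\tag{2}$$
We call the estimates *accurate* on a batch $B$ of size $k$ if every $v\in\operatorname{span}B$ satisfies
$$\tfrac12v^\top\Sigma v\le v^\top\hat\Sigma v\le2v^\top\Sigma v,\qquad \big(v^\top(\hat m-m)\big)^2\le\frac{\eta k}{\Lambda}\,v^\top\Sigma v.\tag{3}$$
The exact moments are always accurate.

**Theorem 1.** *In the setting of Section 2.1, let the estimates be accurate on a batch $B$ of size $k$. Then*
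$$I(B)\le R(B)\le K\,I(B)+C\eta k,\qquad\text{where } K=C\min\{\ln^3(k/\eta),\ \eta^{-2}\}.$$

The proofs of all three theorems are in the supplemental material. For Theorem 1, we compare the posterior after the batch with a narrow Gaussian placed at its mean. By convexity, the narrow Gaussian, slightly truncated, explains the labels at least as well. Reaching it from $\gamma$ requires moving the mean and contracting some directions, and log-concavity lets us charge both costs to $I(B)$. The remaining directions cost almost nothing, because $\gamma$ is already narrow.

### 2.3 Selecting under the Partition Matroid Constraint

The surrogate need not be submodular. However, its increments dominate those of $I$, and Theorem 1 bounds their sum. These two properties suffice for greedy selection.

Let $q(\cdot\mid x,y_S)$ be the law of $Y_x$ under $q$ given labels $y_S$, chosen arbitrarily if $q(y_S)=0$. Put $\tilde q=(1-\eta)q+\eta/2$. For a failure probability $\delta\in(0,1/2]$, set
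$$N_1=\big\lceil C\eta^{-1}\ln(1/\eta)\ln(n/\delta)\big\rceil,\qquad N_0=\big\lceil Ck^2\ln^2(n/\delta)\big\rceil+N_1 .$$

---

**Algorithm 1.** ColdGreedy

**Input:** the pool, a matroid of rank $k$, and $N=N_0+kN_1$ independent draws from $\mu$.
**Output:** a feasible batch $S$.

1. Form $\gamma$ from the empirical mean and covariance of the first $N_0$ draws. Set $S=\emptyset$.
2. Repeat $k$ times:
   - Take $N_1$ unused draws $w^j$. For each, simulate labels $y_S^j$ from $p$.
   - For every $x\notin S$ such that $S\cup\{x\}$ is independent, compute
   $$\hat s(x)=\frac1{N_1}\sum_j\mathrm{KL}\big(p(\cdot\mid x^\top w^j)\,\big\|\,\tilde q(\cdot\mid x,y^j_S)\big).$$
   - Add an image of largest score to $S$.

---

**Theorem 2.** *In the setting of Section 2.1, with probability at least $1-\delta$, ColdGreedy returns a feasible batch with*
$$I(S)\ge\frac{\mathrm{OPT}-C\eta k}{5K}.$$
*In particular, for $\varepsilon\in(0,1/2]$, a suitable $\eta=\Theta(\varepsilon/k)$ gives $I(S)\ge c\,(\mathrm{OPT}-\varepsilon)/\ln^3(k/\varepsilon)$ from*
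$$N=O\big(k^2\ln^2(n/\delta)+k^2\varepsilon^{-1}\ln(k/\varepsilon)\ln(n/\delta)\big)$$
*draws. If $\mathrm{OPT}\ge\alpha k$, a suitable $\eta=\Theta(\alpha)$ gives a ratio that depends only on $\alpha$.*

The theorem counts posterior draws. The remaining work consists of at most $nN$ predictive probabilities, each an average under an explicit log-concave density in dimension at most $k$. Standard samplers [16] apply to such averages. The proof needs only $\tilde q\ge(1-\eta)q$ and $\tilde q\ge\eta/4$, so an additive error of $\eta/4$ in computing $\tilde q$ is harmless.

### 2.4 Certifying Diversity

The next result identifies a pairwise notion of diversity that guarantees joint information, with no logarithmic loss.

**Theorem 3.** *In the setting of Section 2.1, let $|B|=k$, and suppose that $|\operatorname{Corr}(x^\top W,Y_x)|\ge\rho>0$ for all $x\in B$. Then*
$$I(B)\ge c\rho^8\,\frac{k^2}{\sum_{x,x'\in B}\operatorname{Corr}(Y_x,Y_{x'})^2}.$$
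*For noiseless labels that take each value with probability at least $\beta>0$, the hypothesis holds with $\rho=\sqrt{\beta/8}$.*

The fraction equals $k$ for uncorrelated labels. It equals $g$ if the batch is split equally among $g$ patients whose labels are identical within a patient and uncorrelated across patients. For fixed $\rho$, the bound is optimal up to a constant in both cases.

## 3 Examples

**Settings:** We examine the assumptions on exactly analyzable instances and report no empirical results. All labels in this section are noiseless, and $e_j$ denotes a coordinate vector.

**Counting eliminated hypotheses is not enough.** Let $W$ be standard Gaussian in $\mathbb R^k$, and let cluster $j$ contain $e_j$ and a copy of $e_1$. Suppose $h=\lceil3\log_2N\rceil\le k$. With probability at least $1-1/N$, the images $e_1,\dots,e_h$ separate all $N$ draws. Completing them with copies of $e_1$ then maximizes the committee objective of [20]. This batch carries $h\ln2$ nats, while $\mathrm{OPT}=k\ln2$.

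**Log-concavity is needed.** Take the coordinate vectors of $\mathbb R^{k^2}$, in $k$ clusters of size $k$. Secretly mark one uniformly random coordinate per cluster, and draw a list of $kN^2$ uniform sign vectors. To sample $W$, pick a list member and redraw its marked coordinates. The marked images give $\mathrm{OPT}=k\ln2$.

With probability at least $1-1/k$, the $N$ draws use distinct list positions, and in that case they are independent of the marks. Any algorithm therefore selects at most two marked images on average, and its batch has expected information at most $\ln(4kN^2)$.

Theorem 3 also fails without log-concavity. Let the coordinates of $W$ be $k$ distinct nontrivial parities of $\lceil\log_2(k+1)\rceil$ random signs. The labels are balanced and pairwise independent, yet they carry at most $\ln(2k)$ nats.

**Cooling and a logarithmic loss are needed.** Let $W_0=1$, and take the batch $x_j=e_j-\sqrt3e_0$ for $j\le k$. Let $W_1,\dots,W_k$ be independent, standard Gaussian for $j$ in a set $T$ and uniform on $[-\sqrt3,\sqrt3]$ otherwise. The mean and covariance do not depend on $T$.

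If $T=\emptyset$, then $I(B)=0$, while the exact moments give $R(B)\ge k\Pr(G>\sqrt{3\Lambda})$ for a standard Gaussian $G$. So Theorem 1 needs $\Lambda=\Omega(\ln(1/\eta))$ as $\eta\to0$.

Now let $T$ be a uniformly random set of size $\lfloor\sqrt k\rfloor$. For each $T$ we have $I(B)\le|T|\ln2$. After averaging over $T$, the set of positive labels is uniform given its size $J$, and $\mathbb EJ\ge0.04|T|$. Any predictor that depends only on the two moments has average log-loss at least $\mathbb E\ln\binom kJ\ge0.02|T|\ln k$. With constant additive error, no such predictor achieves a factor $o(\ln k)$ in Theorem 1.

## 4 Conclusion

For linear classifiers with log-concave posteriors and likelihoods, two moments suffice to predict any batch nearly as well as the posterior does. A polynomial-size committee therefore suffices to choose a batch whose information is within a polylogarithmic factor of the best, up to a small additive error. The guarantees concern a single batch, and the constants have not been optimized. The best factor in Theorem 1, at constant additive error, lies between $\ln k$ and $\ln^3k$. It remains open whether a different use of polynomially many draws gives a constant factor on every pool.

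## References

1. Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T.: A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In: Proc. ISIT (2019)
2. Barber, D., Agakov, F.: The IM algorithm: a variational approach to information maximization. In: Proc. NIPS (2003)
3. Bobkov, S., Madiman, M.: The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Trans. Inf. Theory 57 (2011)
4. Chen, Y., Krause, A.: Near-optimal batch mode active learning and adaptive submodular optimization. In: Proc. ICML (2013)
5. Eldan, R., Lehec, J.: Bounding the norm of a log-concave vector via thin-shell estimates. In: Geometric Aspects of Functional Analysis, LNM 2116 (2014)
6. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions II. In: Polyhedral Combinatorics (1978)
7. Foster, A., et al.: Variational Bayesian optimal experimental design. In: Proc. NeurIPS (2019)
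8. Fradelizi, M., Gavalakis, L., Rapaport, M.: Entropic analogues of Grünbaum's inequality. arXiv:2607.23269 (2026)
9. Freund, Y., Seung, H.S., Shamir, E., Tishby, N.: Selective sampling using the query by committee algorithm. Machine Learning 28 (1997)
10. Guan, Q.: A note on Bourgain's slicing problem. arXiv:2412.09075 (2024)
11. Hu, K., Mussmann, S.: Batch Bayesian active learning with partial batch label sampling. arXiv:2510.09877 (2025)
12. Kakade, S., Ng, A.: Online bounds for Bayesian algorithms. In: Proc. NIPS (2004)
13. Kirsch, A., van Amersfoort, J., Gal, Y.: BatchBALD: efficient and diverse batch acquisition for deep Bayesian active learning. In: Proc. NeurIPS (2019)
14. Krause, A., Guestrin, C.: Near-optimal nonmyopic value of information in graphical models. In: Proc. UAI (2005)
15. Kuchibhotla, A.K., Chakrabortty, A.: Moving beyond sub-Gaussianity in high-dimensional statistics. Information and Inference 11 (2022)
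16. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms 30 (2007)
17. McAllester, D., Stratos, K.: Formal limitations on the measurement of mutual information. In: Proc. AISTATS (2020)
18. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173 (2000)
19. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. JASA 62 (1967)
20. Zhu, Y., Zhang, S., Liu, W., Metaxas, D.N.: Scalable histopathological image analysis via active learning. In: Proc. MICCAI (2014)
21. Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. (2025)
22. Klartag, B., Lehec, J.: Thin-shell bounds via parallel coupling. arXiv:2507.15495 (2025)

## Supplemental Material

### A Known Results

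A random vector is *isotropic* if it has mean zero and identity covariance. Affine images of log-concave vectors are log-concave. Below, $G$ is a standard Gaussian vector, and $\xi$ in (F2)–(F4) is an isotropic log-concave vector in $\mathbb R^r$.

**(F1)** [16] A log-concave real variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It has mass at least $1/e$ on each side of its mean, and $\Pr(|X-\mathbb EX|>s\sigma)\le e^{1-s}$.

**(F2)** (Slicing theorem [21].) The density of $\xi$ is at most $C_0^r$, for a universal $C_0\ge1$.

**(F3)** [10,21] Let $Z_t=t\xi+\sqrt t\,G$ with $G$ independent of $\xi$, and let $A_t=\operatorname{Cov}(\xi\mid Z_t)$. Then $-\frac d{dt}\mathbb E\operatorname{tr}A_t=\mathbb E\operatorname{tr}A_t^2\le Cr$ for all $t>0$. Integrating gives $\mathbb E|\mathbb E[\xi\mid Z_t]|^2\le Ctr$.

**(F4)** Every norm satisfies $\mathbb E\|\xi\|\le C\ln(2r)\,\mathbb E\|G\|$. Eldan and Lehec [5] derive this from the thin-shell conjecture, which is proved in [22]. It extends to seminorms by taking limits.

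**(F5)** [18] Suppose $\pi$ has a density $f$ such that $f(z)e^{t|z|^2/2}$ is log-concave. By Talagrand's transport inequality, the means of $\pi$ and of any law $\nu$ are at squared distance at most $(2/t)\mathrm{KL}(\nu\|\pi)$.

**(F6)** [19] For a centered Gaussian, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

### B Three Lemmas

The first lemma says that moving the mean costs information.

**Lemma 1.** *Let $\xi$ be isotropic and log-concave in $\mathbb R^r$, and let $Y$ be a jointly distributed variable with finitely many values. Put $V=\mathbb E|\mathbb E[\xi\mid Y]|^2$ and $I=I(\xi;Y)$. For $0<t\le1/2$,*
$$\text{(a)}\quad V\le Ctr+2I/t,\qquad\qquad\text{(b)}\quad V\le Ctr+C\ln^2(r/t)\,I .$$

*Proof.* (a) Take $Z=Z_t$, with noise independent of $(\xi,Y)$. Jensen's inequality and orthogonality of conditional expectations give
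$$V\le\mathbb E|\mathbb E[\xi\mid Y,Z]|^2=\mathbb E|\mathbb E[\xi\mid Z]|^2+\mathbb E\big|\mathbb E[\xi\mid Y,Z]-\mathbb E[\xi\mid Z]\big|^2 .$$
The first term is at most $Ctr$ by (F3). The law of $\xi$ given $Z$ satisfies the hypothesis of (F5), so the second term is at most $(2/t)I(\xi;Y\mid Z)$. Finally, $I(\xi;Y\mid Z)=I-I(Z;Y)\le I$.

(b) We may assume $V>tr$. We use a random code, as in rate–distortion theory, to build a seminorm for (F4).

Take $M=\lceil C/t^2\rceil$ independent copies $(\xi_j,Y_j)$. Let $\mathbf X=(\xi_j)_j$, which is isotropic and log-concave in $\mathbb R^{Mr}$. Let $\mathbf Y=(Y_j)_j$, and define
$$v(\mathbf y)=\mathbb E[\mathbf X\mid\mathbf Y=\mathbf y],\qquad \iota(\mathbf x,\mathbf y)=\ln\frac{\Pr(\mathbf y\mid\mathbf x)}{\Pr(\mathbf y)},\qquad h=10(MI+1).$$
Let $\mathcal A$ be the set of pairs $(\mathbf x,\mathbf y)$ satisfying
$$\langle\mathbf x,v(\mathbf y)\rangle\ge MV/2,\qquad|v(\mathbf y)|^2\le10MV,\qquad\iota(\mathbf x,\mathbf y)\le h .$$
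For $(\mathbf X,\mathbf Y)$, each condition fails with probability at most $1/10$:

- The inner product is a sum of $M$ independent terms of mean $V>tr$. Each has second moment at most $\mathbb E|\xi|^4\le Cr^2$, by Cauchy–Schwarz, Jensen and (F1). Chebyshev's inequality applies by the choice of $M$.
- We have $\mathbb E|v(\mathbf Y)|^2=MV$, so Markov's inequality applies.
- We have $\mathbb E\iota=MI$ and $\Pr(\iota\le-s)\le e^{-s}$. Hence $\mathbb E\iota_+\le MI+1$, and Markov's inequality applies again.

Thus $\Pr(\mathcal A)\ge0.7$. Now draw $D=\lceil e^h\rceil$ independent copies $\mathbf Y^1,\dots,\mathbf Y^D$ of $\mathbf Y$, independently of $\mathbf X$. Define the seminorm
$$\|\mathbf x\|=\max\big\{|\langle\mathbf x,v(\mathbf Y^l)\rangle| : l\le D,\ |v(\mathbf Y^l)|^2\le10MV\big\},$$
with $\max\emptyset=0$.

Fix $\mathbf x$ and write $a=\Pr(\mathcal A\mid\mathbf X=\mathbf x)$. By the third condition, each pair $(\mathbf x,\mathbf Y^l)$ lies in $\mathcal A$ with probability at least $e^{-h}a$. So at least one of them does with probability at least $1-e^{-a}\ge a/2$. Averaging over $\mathbf x$ and the code gives $\mathbb E\|\mathbf X\|\ge0.35\cdot MV/2$.

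For every code, the Gaussian maximal inequality gives $\mathbb E\|G\|\le\sqrt{20MV\ln(2D)}$. Applying (F4) and squaring, we obtain $MV\le C\ln^2(2Mr)(MI+1)$. Hence $V\le C\ln^2(r/t)(I+t^2)$. The bound $\ln^2(r/t)\le r/t$ completes the proof. ∎

The second lemma says that contracting the covariance also costs information. Put $\kappa=4\pi eC_0^2$ and $\ln_+=\max(\ln,0)$.

**Lemma 2.** *Let $\pi$ be a log-concave law on $\mathbb R^r$ with covariance at least $\frac12\mathrm{Id}$. Let $\nu$ be a law whose covariance has eigenvalues $\lambda_1,\dots,\lambda_r>0$. Then*
$$\frac12\sum_j\ln_+\frac1{\kappa\lambda_j}\le\mathrm{KL}(\nu\|\pi).$$

*Proof.* Assume that the divergence is finite. Project both laws onto the span of the eigenvectors with $\kappa\lambda_j<1$, and let $s$ be its dimension. The divergence does not increase.

By (F2), the projection of $\pi$ has density at most $(2C_0^2)^{s/2}$. Gaussians maximize entropy for a given covariance, so the projection of $\nu$ has entropy at most $\frac12\sum\ln(2\pi e\lambda_j)$, summed over the selected eigenvalues. The divergence is therefore at least
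$$-\frac12\sum\ln(2\pi e\lambda_j)-\frac s2\ln(2C_0^2),$$
which is the left side of the claim. ∎

The third lemma says that a sufficiently narrow distribution has smaller expected loss, for every convex loss.

**Lemma 3.** *Let $X$ be a log-concave real variable with mean $a$ and standard deviation $\sigma$. Suppose $\mathbb EU=a$ and $|U-a|\le\sigma/40$ almost surely. Then $\mathbb E\varphi(U)\le\mathbb E\varphi(X)$ for every convex $\varphi:\mathbb R\to[0,\infty]$.*

*Proof.* We may assume $\sigma>0$ and $\mathbb E\varphi(X)<\infty$, so $\varphi$ is finite near $a$. Subtracting a supporting line at $a$ changes both expectations equally. We may therefore assume $\varphi\ge\varphi(a)=0$.

Let $|u-a|\le\sigma/40$ and put $u'=a+4(u-a)$. By (F1), $X$ lies beyond $u'$, on the side away from $a$, with probability at least $1/e-1/10>1/4$. On that event convexity gives $\varphi(X)\ge\varphi(u')\ge4\varphi(u)$. Hence $\mathbb E\varphi(X)\ge\varphi(u)$. Averaging over $u\sim U$ proves the claim. ∎

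### C Proof of Theorem 1

The difference $R(B)-I(B)$ is the divergence of the law of $Y_B$ from $q$, which proves the lower bound. For the upper bound, take $C_1=3200\kappa$.

**Coordinates.** By (3), the forms $\Sigma$ and $\hat\Sigma$ have the same null space within $\operatorname{span}B$, and $m,\hat m$ agree on it. Let $r\le k$ be their common rank on $\operatorname{span}B$. If $r=0$ then $R(B)=0$, so assume $r\ge1$.

Choose $\hat\Sigma$-orthonormal vectors $v_1,\dots,v_r\in\operatorname{span}B$, and put $\xi_j=v_j^\top(w-\hat m)$. Almost surely under both $\mu$ and $\gamma$, each $x\in B$ satisfies
$$x^\top w=b_x+u_x^\top\xi$$
for fixed $b_x$ and $u_x$. Under $\gamma$, the law of $\xi$ is $\gamma_0=\mathcal N(0,\mathrm{Id}/\Lambda)$. Under $\mu$, its law $\pi$ is log-concave, and (3) gives
$$\tfrac12\mathrm{Id}\preceq\operatorname{Cov}\xi\preceq2\,\mathrm{Id},\qquad|\mathbb E\xi|^2\le2\eta k/\Lambda.\tag{4}$$
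The labels depend on $W$ only through $\xi$, so $I(B)=I(\xi;Y_B)$.

**A comparison measure.** Fix a label pattern $y$ of positive probability. The conditional law $\pi_y$ is log-concave, because the likelihood is. Let $a_y$ and $A_y$ be its mean and covariance. Obtain $A'_y$ from $A_y$ by replacing each eigenvalue $\lambda$ with $\min(\kappa\lambda,1)$. Then $A'_y\preceq\mathrm{Id}$ and $A'_y\preceq\kappa A_y$.

Let $z\sim\mathcal N(0,A'_y/\Lambda)$, and let $\mathcal E$ be the event
$$|u_x^\top z|\le\tfrac1{40}\sqrt{u_x^\top A_yu_x}\qquad\text{for all }x\in B.$$
Each inequality fails with probability at most $2e^{-\Lambda/(3200\kappa)}=\eta$. By (F6), $\Pr(\mathcal E)\ge(1-\eta)^k\ge e^{-2\eta k}$.

Let $Q_y$ be the law of $a_y+z$ given $\mathcal E$. By symmetry its mean is $a_y$.

**Its loss.** Put $\ell_y(\xi)=-\sum_{x\in B}\ln p(y_x\mid b_x+u_x^\top\xi)$. Lemma 3, applied to each summand, gives $\mathbb E_{Q_y}\ell_y\le\mathbb E_{\pi_y}\ell_y$. The Gibbs variational inequality then gives
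$$-\ln q(y)\le\mathrm{KL}(Q_y\|\gamma_0)+\mathbb E_{Q_y}\ell_y\le\mathrm{KL}(Q_y\|\gamma_0)+\mathbb E_{\pi_y}\ell_y .$$
The average of the last term over $y$ is $H(Y_B\mid W)$, which is finite. By (2),
$$R(B)\le\mathbb E_y\,\mathrm{KL}(Q_y\|\gamma_0).\tag{5}$$

**Its divergence.** Writing out the two densities,
$$\mathrm{KL}(Q_y\|\gamma_0)=-\ln\Pr(\mathcal E)-\tfrac12\ln\det A'_y+\tfrac\Lambda2\,\mathbb E\big[\,|a_y+z|^2-z^\top(A'_y)^{-1}z\ \big|\ \mathcal E\big].$$
The last expectation is at most $|a_y|^2$, since $\mathbb E[z\mid\mathcal E]=0$ and $(A'_y)^{-1}\succeq\mathrm{Id}$. By Lemma 2, the determinant term is at most $\mathrm{KL}(\pi_y\|\pi)$, whose average over $y$ is $I(B)$.

Let $V$ be the quantity in Lemma 1 for the isotropic normalization of $\xi$ and $Y=Y_B$. By (4),
$$\mathbb E_y|a_y|^2=|\mathbb E\xi|^2+\mathbb E_y|a_y-\mathbb E\xi|^2\le2\eta k/\Lambda+2V.$$
Substituting into (5),
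$$R(B)\le I(B)+\Lambda V+3\eta k .$$
Lemma 1 with $t=\eta/\Lambda$ and $r\le k$ gives
$$\Lambda V\le C\eta k+C\min\{\Lambda^2/\eta,\ \Lambda\ln^2(k\Lambda/\eta)\}\,I(B).$$
The two entries of the minimum are $O(\eta^{-2})$ and $O(\ln^3(k/\eta))$, respectively. ∎

### D Proof of Theorem 2

**The moments are accurate on every batch.** Fix a set $B$ of $k$ images. Let $\xi\in\mathbb R^r$, with $r\le k$, be isotropic coordinates for $(x^\top W)_{x\in B}$. Put $\tau^2=\min(1/4,\eta k/\Lambda)$.

For a unit vector $\theta$, the variable $\theta^\top\xi$ has exponential tails by (F1). Over $N_0$ draws:

- its empirical mean exceeds $\tau/2$ with probability at most $e^{-cN_0\tau^2}$, by Bernstein's inequality;
- its empirical second moment differs from $1$ by more than $1/8$ with probability at most $2e^{-c\sqrt{N_0}}$, by the sub-Weibull Bernstein inequality [15].

Take a union bound over a $1/4$-net of the unit sphere, of size at most $9^k$, and over the at most $n^k$ choices of $B$. By the choice of $N_0$, the total failure probability is at most $\delta/2$.

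Outside this event, for every $B$, the empirical mean of $\xi$ has norm at most $\tau$, and its empirical second-moment matrix is within $1/4$ of $\mathrm{Id}$ in operator norm. Its empirical covariance thus lies between $\frac12\mathrm{Id}$ and $\frac54\mathrm{Id}$. Directions of zero variance are estimated exactly. So (3) holds on every batch, and we condition on such a choice of $\gamma$.

**The scores are accurate.** Let $x_1,\dots,x_k$ be the selected images, and put $S_i=\{x_1,\dots,x_i\}$. With $W\sim\mu$ and its labels drawn afresh, define
$$s_i(x)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x^\top W)\,\big\|\,\tilde q(\cdot\mid x,Y_{S_{i-1}})\big).$$
Given the earlier steps, the score $\hat s_i(x)$ at step $i$ averages $N_1$ independent variables in $[0,\ln(4/\eta)]$ with mean $s_i(x)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, all of the at most $nk$ scores satisfy
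$$s_i(x)\le2\hat s_i(x)+\eta,\qquad\hat s_i(x)\le2s_i(x)+\eta.\tag{6}$$

**Greedy selection.** Among predictors based on $Y_{S_{i-1}}$, the true conditional law minimizes expected log-loss. Therefore
$$I(S_{i-1}\cup\{x\})-I(S_{i-1})\le s_i(x).\tag{7}$$
The chain rule and $\tilde q\ge(1-\eta)q$ give
$$\sum_{i=1}^ks_i(x_i)\le R(S)+2\eta k.\tag{8}$$

Let $O$ be an optimal base. Order it as $o_1,\dots,o_k$ so that $o_i\notin S_{i-1}$ and $S_{i-1}\cup\{o_i\}$ is independent. Such an order is obtained by applying the augmentation axiom for $i=k,\dots,1$. The greedy rule and (6) give $s_i(o_i)\le4s_i(x_i)+3\eta$. Monotonicity, submodularity, (7) and (8) now yield
$$\mathrm{OPT}\le I(S\cup O)\le I(S)+\sum_is_i(o_i)\le I(S)+4R(S)+11\eta k .$$
By Theorem 1, the right side is at most $(4K+1)I(S)+C\eta k$. Since we may take $K\ge1$, the theorem follows. ∎

### E Proof of Theorem 3

**A nearly uncorrelated sub-batch.** Let $\Gamma$ be the correlation matrix of the labels, and put $F=\|\Gamma\|_F^2\ge k$. Form $S\subseteq B$ by keeping each image independently with probability $k/(2F)$. Then
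$$\mathbb E\Big[\,|S|-\sum_{x\ne x'\in S}\Gamma_{xx'}^2\Big]\ge\frac{k^2}{2F}-\frac{k^2}{4F}=\frac{k^2}{4F}.$$
So some $S$ has size $s\ge k^2/(4F)$ and satisfies $\|\Gamma_S\|_F^2\le2s$.

**Its labels move the mean.** Write the standardized margins on $S$ as $U\xi$. Here $\xi$ is isotropic and log-concave in dimension at most $s$, and $U$ has unit rows. Choose the signs of the rows so that each margin is positively correlated with its label.

Write the standardized labels as $\Gamma_S^{1/2}\zeta$, where $\zeta$ is a centered function of $Y_S$ with $\operatorname{Cov}\zeta\preceq\mathrm{Id}$. Put $M=\mathbb E\,\xi\zeta^\top$ and $V=\mathbb E|\mathbb E[\xi\mid Y_S]|^2$. Cauchy–Schwarz gives $\|M\|_{\rm op}\le1$, and Bessel's inequality gives $\|M\|_F^2\le V$. Hence
$$\rho^2s^2\le\big(\operatorname{tr}UM\Gamma_S^{1/2}\big)^2\le s\operatorname{tr}(M^\top M\,\Gamma_S)\le s\,\|M\|_F\|\Gamma_S\|_F\le s\sqrt{2sV}.$$
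Thus $V\ge\rho^4s/2$. Lemma 1(a), with $t$ a small constant multiple of $\rho^4$, gives $I(B)\ge I(S)\ge c\rho^8s$. This is the stated bound.

**Noiseless labels.** Let $X$ be a standardized margin, and let the label be positive with probability $a\in[\beta,1-\beta]$. By (F1), the density of $X$ is at most $1$. Its conditional means on the two sides of the threshold are therefore at distances at least $a/2$ and $(1-a)/2$ from the threshold. They differ by at least $1/2$, so the correlation between $X$ and the label is at least $\frac12\sqrt{a(1-a)}\ge\sqrt{\beta/8}$. ∎
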